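# Selection of the Best Fair Policy without Sampling Every Policy–Subpopulation Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker must find the best of $K$ policies among those that perform adequately in each of $L$ subpopulations. The known asymptotic lower bound grows like $K+L$, while the algorithm that attains it samples all $KL$ pairs. We determine when the product is necessary at a fixed confidence level. For every model closed under deleting and relabeling policies and subpopulations, the cost at $K=L=n$ is either $\Omega(n^2)$ or $O(n^{2-\kappa})$ for some $\kappa>0$. A single pattern, the needle, decides which case holds. For mean matrices of rank $r$ and gap $\Delta$, the minimax cost is $\Delta^{-2}\min\{KL,\ r(K+L)+r^{3/2}\sqrt{KL}\}$ up to logarithms, with no incoherence or conditioning assumption. One algorithm attains both upper bounds. It needs no knowledge of the structure and remains correct when there is none. The low-rank guarantee extends to all convex fairness sets and to penalized objectives.

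## 1 Introduction

A policy deployed to a whole population often has to clear a minimum standard in every subpopulation. Zhu, Wu and Zheng (2026) formalize this as *Selection of the Best with Fairness Constraints* (SBFC). They show that $T^*(\mu)\ln(1/\delta)$ samples are necessary and sufficient as the risk $\delta$ tends to zero.

Their constant $T^*$ is at most of order $(K+L)/\Delta^2$, because one harmed subpopulation is enough to reject a policy. That subpopulation must first be found, and the cost of finding it vanishes in the limit. At a fixed risk, with many policies and finely divided subpopulations, this search can dominate. Policies are tested on the same subpopulations, however, so the failure of one may indicate where another fails. We ask when this removes the factor $KL$.

The gap between asymptotic and moderate-confidence complexity was studied by Simchowitz et al. (2017). Work on feasible-arm identification (Katz-Samuels and Scott, 2019; Mukherjee and Moharir, 2026) does not use relations between the rows of different policies. Maiti et al. (2024) obtain additive complexity for matrices with a saddle point, which SBFC instances need not have. Our separation of search from verification follows Karnin (2016).

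Low-rank estimation is also related. Adaptive sampling relaxes incoherence (Krishnamurthy and Singh, 2013). The skeleton decomposition of Goreinov et al. (1997), which we also use, gives entrywise guarantees in terms of spikiness and condition number (Stojanovic et al., 2024). Kelner et al. (2023) need no such assumption but may omit 1% of the rows and columns. A fairness constraint does not allow any column to be omitted.

The contributions are as follows.

First, we characterize the models in which fair selection has quadratic cost (Theorem 9). The only obstruction is a large set of policies that each harm a different subpopulation and otherwise look identical. Without it the saving is polynomial, even when the mean matrix cannot be learned.

Second, we find the minimax cost at rank $r$ for all $K,L,r,\Delta,\delta$, up to logarithms that do not involve $\delta$ (Theorems 4 and 8). It can exceed the parameter count $r(K+L)$ by a factor of order $\sqrt r$. Our coefficient of $\ln(1/\delta)$ is within an absolute constant of $T^*(\mu)$ on every instance.

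Third, we extend the low-rank guarantee to convex fairness sets and penalties, and show that it fails for general closed sets.

Section 2 states the problem and the lower bounds. Section 3 develops the algorithm, and Section 4 treats the generalizations. Proofs are in the appendices.

## 2 Problem and Framework

### 2.1 The SBFC problem

Let $K,L\ge2$ and $\mu\in[-1,1]^{K\times L}$, with rows $\mu_k$. Sampling the cell $(k,l)$ returns an independent $N(\mu_{kl},1)$ observation. For a known probability vector $q$, put
$$\sigma(x)=\min_l x_l,\qquad \psi(x)=\sum_l q_lx_l .$$
Policy $k$ is feasible if $\sigma(\mu_k)\ge0$. The answer $k^*$ is the feasible policy maximizing $\psi(\mu_k)$, or $0$ if none is feasible. The gaps are
$$\Delta_{k^*}=\sigma(\mu_{k^*}),\qquad \Delta_k=\max\{-\sigma(\mu_k),\ \psi(\mu_{k^*})-\psi(\mu_k)\}\quad(k\ne k^*),$$
and $\Delta(\mu)=\min_k\Delta_k$. Terms involving $k^*$ are omitted when $k^*=0$. Let $\mathcal S$ be the set of instances with $\Delta(\mu)>0$. The letters $C,c$ denote positive absolute constants.

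### 2.2 Fixed-Confidence Algorithms

**Definition 1.** An algorithm is *$\delta$-PAC* on a class of instances if, at each of them, it stops at an almost surely finite time $\tau$ and recommends $k^*$ with probability at least $1-\delta$. The default class is $\mathcal S$.

The characteristic time of Zhu et al. is given by $T^*(\mu)^{-1}=\sup_w\inf_\lambda\sum_{k,l}w_{kl}(\mu_{kl}-\lambda_{kl})^2/2$. Here $w$ ranges over probability vectors, and $\lambda$ over real matrices with positive gap and a different answer. Appendix A.1 shows that
$$2H\le T^*(\mu)\le 8H,\qquad H:=\sum_{k\ne k^*}\Delta_k^{-2}+\sum_l\mu_{k^*l}^{-2}\le\frac{K+L}{\Delta(\mu)^2}.\tag{1}$$

### 2.3 The Cost of Locating Violations

**Definition 2.** An *$(h,\Delta,\eta)$-needle* is an $h\times h$ submatrix, with rows and columns in any order, whose diagonal entries are at most $-\Delta$ and whose other entries all lie within $\eta$ of one number $b\in[0,1]$.

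A *model* is a class of finite matrices with entries in $[-1,1]$ that is closed under deleting and permuting rows and columns. It *has needles of depth $\Delta$* if it contains $(h,\Delta,\eta)$-needles for all $h$ and all $\eta>0$.

**Example 3.** Take an $n\times n$ matrix with diagonal $-1/2$, and hide the order of its columns. If all other entries equal $1/2$, finding the violations takes order $n^2$ samples, although $T^*$ has order $n$.

Now let $\{\mu_{ij},\mu_{ji}\}=\{1/3,2/3\}$ for each $i<j$, in either order. The violations and gaps are unchanged. This matrix has $\binom n2$ free bits, so it cannot be learned from $o(n^2)$ samples. It has no needle with $h=2$ and $\eta<1/6$, and Theorem 8 solves it with $O(n^{2-\kappa})$ samples.

If only signs are recorded, needles become the co-matchings used by Fabiański et al. (2019) to bound witness search. The two matrices above have the same signs, so the magnitudes matter.

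### 2.4 Lower Bounds on Sample Complexity

Let $\mathcal S(r,\Delta)$ consist of the instances of rank at most $r$ and gap at least $\Delta$. Define
$$R(r)=\min\big\{KL,\ r(K+L)+r^{3/2}\sqrt{KL}\big\}.$$

**Theorem 4.** *Let $\delta\le1/10$.*

*(a) Suppose a model has needles of depth $\Delta$, and $K\le L$. Every $\delta$-PAC algorithm has $\mathbb E_\mu\tau\ge KL/1000$ at some $K\times L$ instance of the model with gap at least $\Delta$.*

*(b) Let $r\ge2$ and $\Delta\le1/3$. Every algorithm that is $\delta$-PAC on $\mathcal S(r,\Delta)$ satisfies*
$$\sup_{\mu\in\mathcal S(r,\Delta)}\mathbb E_\mu\tau\ \ge\ \frac c{\Delta^2}\Big[(K+L)\ln\frac1\delta+\frac{R(r)}{\ln(KL)}\Big].$$

The proof is in Appendix A.

**Interpretation of $R(r)$.** In the hard instances, a policy harms the subpopulation whose latent vector equals its own. Suppose that $n_1$ samples are spent on the policy's vector and $n_2$ on the subpopulation's. Recognizing the match requires $n_1n_2\gtrsim r^3/\Delta^4$, up to logarithms. Minimizing $Kn_1+Ln_2$ gives $r^{3/2}\sqrt{KL}/\Delta^2$. The construction was suggested by the Gaussian correlation problem of Aaronson and Ambainis (2015).

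## 3 Search-and-Verify

Sections 3.1 and 3.2 give two *predictors*. Each takes a distribution $p$ on policies and returns a matrix $\hat\mu$ that suggests where violations lie. Section 3.3 turns predictions into a certificate, and Section 3.4 tests it on fresh samples. Throughout, $\theta$ and $\varepsilon$ are powers of two with $8\varepsilon\le\theta\le1$, and $\Lambda=\ln(KL/\varepsilon)$. Policy $k$ is *deep* if $\sigma(\mu_k)<-\theta+\varepsilon$.

### 3.1 Locating Violations without Needles

The predictor Zoom splits rows and columns around known violations, as randomized quicksort does in the nuts-and-bolts problem (Alon et al., 1994).

To *read* a cell, average $\lceil C\Lambda/\varepsilon^2\rceil$ samples and clip the result to $[-1,1]$. Within one call, repeated readings return the stored value. A value $x<-6\varepsilon$ has color $\bot$, and any other value has color $\lfloor x/\varepsilon\rfloor$. There are at most $\chi=2/\varepsilon$ colors. Put
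$$w=\min\{K,L\}^{1/4},\qquad d=\lfloor\ln w/(4\ln\chi)\rfloor,\qquad D=\lceil w(K+L)\rceil .$$

Let $I$ be the support of $p$. At the start of a *pass*, a row of $I$ is a *target* if its smallest value is below $-\theta+2\varepsilon$ and no $\bot$ has yet been read in it. Its *marked cell* is the first cell with that smallest value. Let $\nu$ be uniform on the marked cells. We sample from $\nu$, or from $\nu$ conditioned on a rectangle, by reading uniformly random rows of $I$ and rejecting. A pass has three steps.

1. Draw a cell $e_0\sim\nu$, and set $G_0=I\times[L]$.
2. For $j=1,\dots,d$, draw independent pivots $e_j,e_j'\sim\nu(\cdot\mid G_{j-1})$ and read their rows and columns. Keep the rows of $G_{j-1}$ that match the row of $e_0$ in color on both pivot columns. Keep the columns that match the column of $e_0$ on both pivot rows. Call the resulting rectangle $G_j$.
3. Read $\min\{D,|G_d|\}$ distinct uniformly random cells of $G_d$.

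A pass is abandoned after $\lceil Cw\Lambda^3\rceil$ row draws. It therefore reads at most $U=C'\Lambda^3w(K+L)$ cells. Given a budget $Q$, Zoom makes $\lfloor Q/U\rfloor$ passes, or reads every cell if $Q\ge KL$. It returns the values read, with $1$ in the unread cells.

**Lemma 5.** *Suppose $\mu$ has no $(h,\theta/2,7\varepsilon)$-needle and*
$$Q\ge KL\cdot\min\big\{1,\ C\Lambda^5e^{\chi h}\min\{K,L\}^{-1/(96\chi\ln\chi)}\big\}.$$
*Call $k\in I$ missed if it is deep and some minimizer $l$ of $\hat\mu_k$ has $\mu_{kl}\ge-5\varepsilon$. The expected number of missed rows is at most $|I|/16$.*

The proof is in Appendix B.1. Each split either extends a needle or increases the density of marked cells, and only the second can continue for long.

### 3.2 Predicting Rows at Low Rank

The predictor Complete takes a rank guess $r$. Put
$$m=\lceil400r\Lambda\rceil,\quad\lambda=\varepsilon/40,\quad n_0=\lceil C\Lambda/\lambda^2\rceil,\quad\xi=\min\big\{m,\max\{1,\sqrt{mL/K}\}\big\}.$$
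If $R(m)=KL$, it averages $n_0$ samples in every cell. Otherwise $m^3<KL$, and it proceeds as follows.

1. Draw anchor rows $i_1,\dots,i_m$ independently from $p$. For each column $l$, form $y_l\in\mathbb R^m$ by averaging $\lceil n_0m/\xi\rceil$ samples of each cell $(i_a,l)$.
2. Maintain a list $B$ of anchor columns, initially empty. Form $Z\in\mathbb R^{m\times|B|}$ from $n_0m$ further samples of each cell $(i_a,b)$, $b\in B$. Let $W$ be the pseudoinverse of $Z$ after its singular values of size at most $\lambda$ are set to zero.
3. To *predict* row $k$, form $x\in\mathbb R^{|B|}$ from $\lceil n_0\xi\rceil$ fresh samples of each cell $(k,b)$. Set $\hat\mu_{kb}=x_b$ for $b\in B$, and $\hat\mu_{kl}=x^\top Wy_l$ for $l\notin B$.
4. Draw $t^*$ uniformly from $[m]$. In each round $t<t^*$, draw $k_t\sim p$, predict its row, and check the prediction against $n_0$ fresh samples per cell. If they differ by more than $\varepsilon/2$ at some $l\notin B$, append the smallest such $l$ to $B$.
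5. Predict every row.

**Lemma 6.** *Complete always uses at most $CR(r)\Lambda^{5/2}/\varepsilon^2$ samples. If $\mu$ is entrywise within $\lambda/(8m)$ of a matrix of rank at most $r$, then*
$$\mathbb E\sum_kp_k\mathbf 1\{\|\hat\mu_k-\mu_k\|_\infty>\varepsilon\}\le1/16 .$$

The proof is in Appendix B.2. Some rows may be predicted badly, but the others are accurate in every subpopulation.

### 3.3 Building a Certificate

Let $A(x)=a_0+\langle a,x\rangle$ with $\|a\|_1\le1$. Draw $l$ with probability proportional to $|a_l|$ and observe $X$ from cell $(k,l)$. Then $a_0+\|a\|_1\operatorname{sign}(a_l)X$ has mean $A(\mu_k)$ and is sub-Gaussian with variance proxy $2$. To *measure* $A(\mu_k)$ is to average $\lceil C\Lambda/\varepsilon^2\rceil$ such variables.

The procedure Search keeps numbers $a_k,b_k$, initially $+\infty$. It also keeps an incumbent $\hat k$, initially $0$, with value $z=-\infty$.

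The step Update$(p)$ calls the predictor. For every $k$, it takes an affine majorant of $\sigma$ that touches at $\hat\mu_k$ and measures it at $\mu_k$. If the result is below $a_k$, it becomes the new $a_k$ and the majorant is stored. The same is done for $\psi$ and $b_k$. In SBFC the two majorants are a minimizing coordinate and $\psi$ itself.

Let $T=\lceil C\Lambda\rceil$. Search has two phases.

1. *Selection, $T$ rounds.* Call $k$ live if $a_k\ge-4\varepsilon$ and $b_k>z+4\varepsilon$. Skip the round if no row is live. Otherwise let $p$ be uniform on the live rows. Measure every cell of one row drawn from $p$, obtaining $s$. If $\sigma(s)\ge-\theta$ and $\psi(s)>z$, make this row the incumbent, with $\hat s=s$ and $z=\psi(s)$. Run Update$(p)$.
2. *Refinement, $2T$ rounds.* For $k\ne\hat k$, put $g_k=\max\{-a_k,z-b_k\}-3\varepsilon$. Let $p$ be uniform on $\{k:g_k<\varepsilon\}$ if this set is nonempty, and $p_k\propto g_k^{-2}$ otherwise. Run Update$(p)$.

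The *certificate* is a list of claims, each with a margin.

- For $k\ne\hat k$, the margin is $g_k$. If $-a_k\ge z-b_k$, the claim is $\mu_{kl}<0$ at the stored coordinate. Otherwise it is $\psi(\mu_k)<\psi(\mu_{\hat k})$.
- If $\hat k\ne0$, each $l$ contributes the claim $\mu_{\hat kl}>0$, with margin $\hat s_l-\varepsilon$.

If all claims are true, then $\hat k=k^*$. The certificate is returned only if every margin is at least $\varepsilon$. Its *weight* is the sum of the inverse squared margins.

**Lemma 7.** *If all measurements are $\varepsilon$-accurate, every returned claim holds with slack at least its margin. Suppose also that $\theta\le\Delta(\mu)/2$ and that the predictor satisfies the hypotheses of Lemma 5 or Lemma 6. Then, outside an event of probability $0.03$, Search returns a certificate of weight at most $(K+L)/\varepsilon^2$. In the case of Lemma 6, the weight is also at most $504H$.*

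The proof is in Appendix B.3.

### 3.4 Stopping Rule and Recommendation

A *job* is a call of Search specified by $\theta$, $\varepsilon$ and a predictor whose parameter ($Q$ or $r$) is a power of two in $[1,2KL]$. Each job has a known deterministic sample cap, which is at least $(K+L)/\varepsilon^2$. Hence at most $8j^3$ jobs have a cap of at most $2^j$.

Search-and-Verify runs in stages $j=1,2,\dots$, each with fresh samples.

1. Run every job whose cap is at most $2^j/(8j^3)$. Take the returned certificate of least weight, if there is one.
2. Put $\delta_j=\delta/(200(K+L)j^2)$. Allot $\lceil32g^{-2}\ln(1/\delta_j)\rceil$ unbiased observations of the slack to each claim of margin $g$. Each observation uses at most two samples.
3. If this requires at most $2^j$ samples, collect them. Stop and recommend $\hat k$ if every empirical slack is at least half its margin.

### 3.5 Sample Complexity of Search-and-Verify

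**Theorem 8.** *Search-and-Verify is $\delta$-PAC on $\mathcal S$. Let $0<\Delta\le\Delta(\mu)$.*

*(a) Suppose $\eta\le\Delta/8$ and $\mu$ has no $(h,\Delta/8,\eta)$-needle. With $\kappa=c\eta/\ln(1/\eta)$,*
$$\mathbb E_\mu\tau\le\frac C{\eta^2}\Big[(K+L)\ln\frac1\delta+e^{Ch/\eta}\,\frac{KL}{\min\{K,L\}^{\kappa}}\ln^C\frac{KL}\eta\Big].$$

*(b) Suppose $\mu$ is entrywise within $c\Delta/(r\ln(KL/\Delta))$ of a matrix of rank at most $r$. Then*
$$\mathbb E_\mu\tau\le C\,T^*(\mu)\ln\frac1\delta+C\,\frac{R(r)}{\Delta^2}\ln^C\frac{KL}\Delta .$$

The proof is in Appendix C.1. By (1), part (b) matches Theorem 4(b) up to logarithms. Part (a) gives the characterization.

**Theorem 9.** *Fix $\delta\le1/10$. Every model satisfies exactly one of the following.*

1. *It has needles of some depth $\Delta>0$. For every $n\ge2$, every $\delta$-PAC algorithm needs $n^2/1000$ expected samples on one of the model's $n\times n$ instances with gap at least $\Delta$.*
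2. *For every $\Delta>0$ there is $\kappa>0$ such that Search-and-Verify uses $O(n^{2-\kappa})$ expected samples, uniformly over the model's $n\times n$ instances with gap at least $\Delta$.*

*Proof.* A model with needles falls under Theorem 4(a). Otherwise, for each $\Delta$ there are $h$ and $\eta\le\Delta/8$ such that no member contains an $(h,\Delta/8,\eta)$-needle, and Theorem 8(a) applies. The two conclusions are incompatible. ∎

## 4 Generalizations of the SBFC Problem

### 4.1 Convex Fairness Sets and Soft Constraints

Let $\sigma$ and $\psi$ now be any concave functions on $\mathbb R^L$ that are $1$-Lipschitz in the sup norm. Define feasibility and gaps by the formulas of Section 2.1.

For a closed convex fairness set $\mathcal M$, take $\sigma$ to be the signed sup-norm distance to its boundary. This covers variance bounds, ratio constraints and constraints on overlapping groups. For the penalized problem $\gamma$-SBFC, take $\sigma\equiv1$ and
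$$\psi(x)=\frac{\sum_lq_l\big(x_l+\gamma_l\min\{x_l,0\}\big)}{1+\max_l\gamma_l}.$$

**Corollary 10.** *For all such $\sigma,\psi$, a version of Search-and-Verify is $\delta$-PAC on all instances of positive gap. For $\Delta\le\min\{1,\Delta(\mu)\}$, under the rank condition of Theorem 8(b),*
$$\mathbb E_\mu\tau\le\frac C{\Delta^2}\Big[(K+L)\ln\frac1\delta+R(r)\ln^C\frac{KL}\Delta\Big].$$

The proof is in Appendix C.2. The algorithm needs only values and supergradients of $\sigma$ and $\psi$, and solves no mixed-integer program.

Convexity cannot be dropped. Let $\mathcal M=\{x:\max_lx_l\ge0\}$ and $\mu\equiv-\Delta$. Raising any one cell to $\Delta$ changes the answer and gives a matrix of rank two. Inequality (2) below then yields $\mathbb E_\mu\tau\ge KL\ln(1/(2.4\delta))/(2\Delta^2)$.

### 4.2 Conclusion

Needles determine whether fair selection has quadratic cost, and at low rank the cost is $R(r)/\Delta^2$ up to logarithms. We have not determined the best exponent in the second case of Theorem 9. In particular, we do not know whether every model without needles admits $n^{1+o(1)}$ samples. The constants and logarithmic factors have not been optimized.

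## References

- Aaronson, S., and Ambainis, A. (2015). Forrelation: a problem that optimally separates quantum from classical computing. *STOC*.
- Alon, N., Blum, M., Fiat, A., Kannan, S., Naor, M., and Ostrovsky, R. (1994). Matching nuts and bolts. *SODA*.
- Davidson, K., and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*.
- Fabiański, G., Pilipczuk, M., Siebertz, S., and Toruńczyk, S. (2019). Progressive algorithms for domination and independence. *STACS*.
- Goreinov, S., Tyrtyshnikov, E., and Zamarashkin, N. (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.*
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Katz-Samuels, J., and Scott, C. (2019). Top feasible arm identification. *AISTATS*.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
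- Kelner, J., Li, J., Liu, A., Sidford, A., and Tian, K. (2023). Matrix completion in almost-verification time. arXiv:2308.03661.
- Krishnamurthy, A., and Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. arXiv:1304.4672.
- Maiti, A., Boczar, R., Jamieson, K., and Ratliff, L. (2024). Near-optimal pure exploration in matrix games. arXiv:2310.16252.
- Mukherjee, R., and Moharir, S. (2026). Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007.
- Simchowitz, M., Jamieson, K., and Recht, B. (2017). The Simulator: understanding adaptive sampling in the moderate-confidence regime. arXiv:1702.05186.
- Stojanovic, S., Jedra, Y., and Proutiere, A. (2024). Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434.
- Zhu, T., Wu, Y., and Zheng, Z. (2026). Selection of the best policy under fairness constraints for subpopulations. arXiv:2605.09945.

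## Appendix A. Proof of the Lower Bound Results

Let $N_{kl}$ count the samples of a cell. The divergence between the laws of a run under $\mu$ and $\lambda$ is the left side of (2). If the answers differ and the algorithm is $\delta$-PAC at both instances, Lemma 1 of Kaufmann et al. (2016) gives
$$\sum_{k,l}\mathbb E_\mu[N_{kl}]\,(\mu_{kl}-\lambda_{kl})^2/2\ \ge\ \ln\frac1{2.4\delta}.\tag{2}$$

### A.1 Proof of (1)

Raising a row $k\ne k^*$ by slightly more than $\Delta_k$ changes the answer. So does lowering a cell of row $k^*$ slightly below zero. Ties can be removed by an arbitrarily small perturbation. An allocation of value $v$ therefore puts mass at least $2v/\Delta_k^2$ on row $k$, and at least $2v/\mu_{k^*l}^2$ on $(k^*,l)$. Summing gives $T^*\ge2H$.

Conversely, give row $k\ne k^*$ mass $\Delta_k^{-2}$. Place it on the smallest cell if $\Delta_k=-\sigma(\mu_k)$, and spread it according to $q$ otherwise. Give $(k^*,l)$ mass $\mu_{k^*l}^{-2}+q_l\max_{k\ne k^*}\Delta_k^{-2}$. The total is at most $2H$.

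An alternative must move one of the selected cells to zero or close one of the selected mean gaps. By Jensen's inequality, its weighted divergence is at least $1/4$. Hence $T^*\le8H$. ∎

### A.2 Proof of Theorem 4(a)

Take $K$ rows of an $(L,\Delta,\eta)$-needle with $\eta=1/(10\sqrt{KL})$, and apply a uniform permutation $\pi$ to the columns. Each resulting instance belongs to the model and has answer $0$ and gap at least $\Delta$. Suppose $\mathbb E\tau<KL/1000$ on all of them, and cut the run at $t=\lfloor KL/100\rfloor$ samples.

Replace every entry other than the cells $(k,\pi(k))$ by $b'=\max\{b,\eta\}$. By Pinsker's inequality, the law of the cut run changes by at most $\eta\sqrt t\le0.1$ in total variation. On this idealized instance, the cut run therefore recommends $0$ with probability at least $0.7$.

If $(k,\pi(k))$ is also replaced by $b'$, policy $k$ becomes feasible and that probability is at most $0.1$. The two runs agree until this cell is sampled, so it is sampled with probability at least $0.6$. Consequently, with probability at least $0.2$, at least $i=\lceil K/2\rceil$ of these cells are hit.

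Fix the noise and the algorithm's randomness. The times of the first $i$ new hits determine the run up to the last of them, and hence determine the cells hit. Any $i$ given cells lie on $\pi$ with probability at most $(L-i)!/L!\le(e/L)^i$. The probability of $i$ hits is thus at most
$$\binom ti(e/L)^i\le\big(e^2t/(iL)\big)^i<0.15,$$
a contradiction. ∎

### A.3 Proof of Theorem 4(b)

Suppose $\mathbb E\tau\le N$ on $\mathcal S(r,\Delta)$. We prove the terms of the bound separately.

**Step 1: the confidence term.** Apply (2) to $\mu\equiv-\Delta$ and the $K$ alternatives that raise one row to $\Delta$. Apply it also to the matrix with first row $\Delta$ and other rows $-\Delta$, using the $L$ alternatives that lower one cell of the first row to $-\Delta$. All ranks are at most two. Summing gives $N\ge c(K+L)\ln(1/\delta)/\Delta^2$.

**Step 2: reduction to one row.** Suppose a prior $\Pi$ gives probability at least $0.99$ to instances of $\mathcal S(r,\Delta)$ with answer $0$. Suppose priors $\Pi_k$, $k\le K'$, do the same with answer $k$.

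Under $\Pi$, conditionally on those instances, some row $k\le K'$ receives at most $N/K'$ expected samples. Cut the run before it exceeds $10N$ samples in total or $10N/K'$ in row $k$. Let $E$ be the event that the cut run recommends $0$. By Markov's inequality,
$$\mathbb P_\Pi(E)-\mathbb P_{\Pi_k}(E)\ge0.99\cdot0.7-0.11>1/2.\tag{3}$$

**Step 3: the term $r(K+L)$.** Let $\min\{K',L'\}\le r-1$. Under $\Pi$, each of the first $K'$ rows equals $\Delta$, except for one entry $-\Delta$ placed independently and uniformly among the first $L'$ columns. The other rows equal $-\Delta$. Under $\Pi_k$, row $k$ has no negative entry. All ranks are at most $r$.

By convexity, the divergence from $\mathbb P_{\Pi_k}$ to $\mathbb P_\Pi$ is at most $2\Delta^2\cdot10N/(K'L')$. Pinsker's inequality and (3) give $N\ge K'L'/(40\Delta^2)$. Taking $(K',L')=(K,\min\{r-1,L\})$ and $(\min\{r-1,K\},L)$ yields
$$N\ge c\min\{KL,\ r(K+L)\}/\Delta^2.\tag{4}$$

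**Step 4: the prior for the remaining term.** Let $\Lambda_0=\ln(KL)$, $d=\lfloor(r-1)/2\rfloor$ and
$$X=c_0\min\{KL,\ d^{3/2}\sqrt{KL}/\Lambda_0\},$$
where $c_0$ is a small constant. It remains to show $N\ge cX/\Delta^2$. This follows from (4) if $X<d(K+L)$ or $d=0$. Assume therefore that $X\ge d(K+L)>0$, which forces $d\ge4\Lambda_0^2/c_0^2$. We take $N=X/\Delta^2$ and contradict (3) with $K'=K$.

Draw the following independently: uniform unit vectors $v_l,g_l\in\mathbb R^d$, standard Gaussian vectors $f_i\in\mathbb R^d$, and uniform labels $\pi(i)\in[L]$. With $u_i=v_{\pi(i)}$ and $\omega=\Delta/(8\sqrt{\Lambda_0})$, let $\Pi$ be the law of
$$\mu_{il}=2\Delta-4\Delta\langle u_i,v_l\rangle+\omega\langle f_i,g_l\rangle .$$
Under $\Pi_k$, the vector $u_k$ is instead an independent uniform unit vector. The rank is at most $2d+1\le r$.

With probability at least $0.99$, all inner products between independent vectors among the $u_i,v_l$ are at most $1/8$ in absolute value, and the last term is at most $\Delta/2$ in absolute value. Matched cells then lie in $[-5\Delta/2,-3\Delta/2]$, and all other cells lie in $[\Delta,3\Delta]$. So Step 2 applies.

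Fix $l$, and compare $\Pi_k$ with $\Pi$ conditioned on $\pi(k)=l$. Reveal all latent variables except $u_k,v_l,f_k$ and $\pi(k)$. The question is whether $u_k$ and $v_l$ are independent or equal. Only three types of cells have unknown means.

1. Cells $(k,j)$ with $j\ne l$ observe $-4\Delta\langle u_k,v_j\rangle+\omega\langle f_k,g_j\rangle$.
2. Cells $(i,j)$ with $i\ne k$ and exactly one of $j,\pi(i)$ equal to $l$ observe $-4\Delta\langle v_l,v_{j'}\rangle$, for a known $j'\ne l$.
3. The cell $(k,l)$.

The first type receives at most $n_1=10N/K$ samples. Cut the run again before the other two types exceed $n_2=2000N/L$ and $n_3=1000N/(KL)$ samples. The run under $\Pi_k$ does not depend on $l$, and each sample is of the second type for at most two values of $l$. Averaged over $l$, this cut therefore occurs under $\Pi_k$ with probability at most $0.02$. The left side of (3) is at most $0.02$ plus the average total variation distance between the twice-cut runs.

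**Step 5: Gaussian replacement.** Write $u_k=\zeta_1/\|\zeta_1\|$ and $v_l=\zeta_2/\|\zeta_2\|$, where the standard Gaussian vectors $\zeta_1,\zeta_2$ are independent or equal. Put $s=4\Delta/\sqrt d$. In the first two cell types, replace $4\Delta u_k$ by $s\zeta_1$ and $4\Delta v_l$ by $s\zeta_2$. Replace the mean of $(k,l)$ by zero.

Direction and norm are independent. Also $\mathbb E\max_{j\ne l}\langle u_k,v_j\rangle^2\le C\Lambda_0/d$ and $\mathbb E(1-\|\zeta_1\|/\sqrt d)^2\le2/d$, and likewise for $v_l$. Under either hypothesis, the replacement therefore costs divergence at most
$$C\Delta^2\big[(n_1+n_2)\Lambda_0/d^2+n_3\big]\le Cc_0 .$$
Here we used $\Delta^2(n_1+n_2)\le CX(K+L)/(KL)\le CX^2/(dKL)$. Let $P_0$ and $P_+$ be the modified laws for independent and equal vectors.

After $f_k$ is integrated out, the likelihood as a function of $(\zeta_1,\zeta_2)$ is proportional to $\prod_{i=1,2}\exp(S_i^\top\zeta_i-\zeta_i^\top J_i\zeta_i/2)$. The $S_i$ and $J_i$ depend on the transcript, and
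$$x^\top J_1x=\min_\phi\Big\{\|\phi\|^2+\sum_{j\ne l}N_{kj}\big(s\langle x,v_j\rangle-\omega\langle\phi,g_j\rangle\big)^2\Big\}.$$
The matrix $J_2$ is a sum of at most $n_2$ matrices $s^2v_jv_j^\top$ with $j\ne l$.

**Step 6: information cannot be concentrated.** We use the following bound of Davidson and Szarek (2001). The singular values of a $d\times h$ standard Gaussian matrix, $h\le d$, lie within $\sqrt h+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.

Take $h=\lfloor d/(400\Lambda_0)\rfloor$ and $t=\sqrt d/10$, and apply a union bound. With probability at least $0.99$, every nonempty family of at most $h$ of the revealed $v_j$ has singular values in $[1/2,2]$, and the same holds for the $g_j$. Assume this event.

Fix a unit vector $x$. At most $h$ indices have $N_{kj}>n_1/h$. Some $\phi$ with $\|\phi\|\le4s/\omega$ makes their residuals zero. The remaining weights are at most $n_1/h$ and sum to at most $n_1$. Their contribution is thus at most $n_1/h$ times the largest sum of $h$ squared residuals. That sum is at most $(2s+8s)^2$. Hence, for every transcript,
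$$\|J_1\|\le\iota:=s^2\big(16/\omega^2+100n_1/h\big)\le C\Lambda_0X/(Kd^2).$$

Under $P_0$, the posterior of $\zeta_i$ is Gaussian with covariance $(I+J_i)^{-1}$ and mean $m_i=(I+J_i)^{-1}S_i$. Therefore
$$\mathbb E_0\|m_2\|^2=d-\mathbb E_0\operatorname{tr}(I+J_2)^{-1}\le s^2n_2 .$$
For a unit vector $x$ and real $t$, conditioning on the transcript gives
$$e^{t^2/2}=\mathbb E_0e^{t\langle\zeta_1,x\rangle}\ge e^{t^2(1-\iota)/2}\,\mathbb E_0e^{t\langle m_1,x\rangle}.$$
So $\langle m_1,x\rangle$ is sub-Gaussian with proxy $\iota$, and $\mathbb E_0\max_{j\ne l}\langle m_1,v_j\rangle^2\le C\iota\Lambda_0$. For $\Gamma=m_1^\top J_2m_1+m_2^\top J_1m_2$, we obtain
$$\mathbb E_0\Gamma\le C\Lambda_0\,\iota\,s^2n_2\le C\Lambda_0^2X^2/(d^3KL)\le Cc_0^2 .$$

**Step 7: total variation.** Introduce also the law $P_-$, under which $\zeta_1=-\zeta_2$. Put $F(S,J)=\det(I+J)^{-1/2}\exp(S^\top(I+J)^{-1}S/2)$. Then
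$$\rho_\pm:=\frac{dP_\pm}{dP_0}=\frac{F(S_2\pm S_1,\,J_1+J_2)}{F(S_1,J_1)F(S_2,J_2)} .$$
The cross terms cancel in $G=\sqrt{\rho_+\rho_-}$. We have $\det(I+J_1+J_2)\le\det(I+J_1)\det(I+J_2)$. We also have $(A+J)^{-1}\succeq A^{-1}-A^{-1}JA^{-1}$ for $A\succ0$ and $J\succeq0$. Together these give $G\ge e^{-\Gamma/2}$.

Since $\mathbb E_0\rho_\pm=1$, the Cauchy–Schwarz inequality gives $\mathbb E_0|G-\rho_+|\le(2-2\mathbb E_0G)^{1/2}$. Thus
$$\mathrm{TV}(P_+,P_0)=\mathbb E_0(1-\rho_+)_+\le\tfrac12\mathbb E_0\Gamma+(\mathbb E_0\Gamma)^{1/2}\le Cc_0 .$$
Collecting Steps 4–7, the left side of (3) is at most $0.03+C\sqrt{c_0}$. This is a contradiction for small $c_0$. ∎

## Appendix B. Proof of the Lemmas in Section 3

### B.1 Proof of Lemma 5

Generate the values of all cells in advance. With probability at least $0.99$, all are $\varepsilon$-accurate. Condition on such a table. A missed row is then a row that is still a target at the end.

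Put $g=d/(6\chi)-\chi h-1$. If $g<0$, the hypothesis forces $Q\ge KL$, and every cell is read. So assume $g\ge0$. Consider a pass that starts with at least $|I|/32$ targets, and ignore the limit on row draws for now.

**Step 1: few splits are symmetric.** Write $[e,e']$ for the color of the cell in the row of $e$ and the column of $e'$. Call step $j$ *symmetric* if $[e_0,e_j]=[e_j,e_0]$. Every later pivot lies in $G_j$, so it has the same two colors against $e_j$.

Suppose $h$ steps are symmetric with one color other than $\bot$. Their pivots have distinct rows and distinct columns, because marked cells have color $\bot$. They span a submatrix whose diagonal means are below $-\theta+3\varepsilon\le-\theta/2$. Its other means lie within $7\varepsilon$ of one number in $[0,1]$. This is an excluded needle.

Let $E_\bot$ be the event that $[e_0,e_j]=\bot$ for some $j$. The expected number of symmetric steps is then at most $\chi h+d\,\mathbb P(E_\bot)$.

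**Step 2: the other splits increase density.** Put $\rho_j=\nu(G_j)|G_0|/|G_j|$. Given the pivots and rectangles before step $j$, the cells $e_0,e_j,e_j'$ are independent with law $\nu(\cdot\mid G_{j-1})$. Let $\tilde e$ be a fourth such cell. Define the conditional probabilities
$$s=\mathbb P([e_0,e_j]=[e_j,e_0]),\quad u=\mathbb P([e_0,e_j]=[e_j,\tilde e]),\quad v=\mathbb P([e_0,e_j]=[e_j',\tilde e]).$$
The last compares two independent, identically distributed colors, so $v\ge1/\chi$.

Given the two pivots, let $X=([e_0,e_j],[e_0,e_j'])$ and $Y=([e_j,e_0],[e_j',e_0])$. The expectation of $\ln(\rho_j/\rho_{j-1})$ is the divergence between the law of $(X,Y)$ and its law for a uniform cell of $G_{j-1}$. The latter is a product law, since $G_{j-1}$ is a rectangle. The divergence is therefore at least the mutual information of $X$ and $Y$. Let $\mathcal I$ be this information averaged over the pivots.

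For any event $F$, the variational formula for divergence, applied to $-\mathbf 1_F$, gives $\mathrm{KL}(P\|P')\ge P'(F)/2-P(F)$. Apply this to the joint law and the product of its marginals.

- The event $\{X_1=Y_1\}$ gives $\mathcal I\ge u/2-s$.
- The event $\{X_1=Y_2\}$ has probability $u$ by exchangeability, and gives $\mathcal I\ge v/2-u$.

Adding twice the first inequality to the second yields $\mathcal I\ge1/(6\chi)-s$. Summing over $j$ and using Step 1,
$$\mathbb E\ln\rho_d+d\,\mathbb P(E_\bot)\ge g+1 .$$
Both $\ln\rho_d$ and $d$ are at most $\Lambda$. So the event $E=E_\bot\cup\{\rho_d\ge e^g\}$ has probability at least $1/(2\Lambda)$.

**Step 3: progress of a pass.** Each split has at most $\chi^4$ outcomes, so $\mathbb E[1/\nu(G_d)]\le\chi^{4d}\le w$. Thus $\nu(G_d)\ge t:=1/(8w\Lambda)$, except with probability $1/(8\Lambda)$. Along such a path, the expected number of row draws is at most $32(2d+1)/t$. By Markov's inequality, abandonment loses a further probability of at most $1/(8\Lambda)$.

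Hence, with probability at least $1/(4\Lambda)$, the pass finishes on $E$ with $\nu(G_d)\ge t$. On $E_\bot$, a $\bot$ has been read in every row of $G_d$. Otherwise the last step reads each marked cell of $G_d$ with probability $\min\{1,D/|G_d|\}$. The expected fraction of targets removed is therefore at least
$$\varphi=\frac1{4\Lambda}\min\Big\{t,\ \frac{De^g}{KL}\Big\}.$$

Making $\lceil4/\varphi\rceil$ passes takes at most $C\Lambda^5\big(w^2(K+L)+KLe^{-g}\big)$ readings, which the assumed budget allows. After them, the expected number of targets is at most $(1/32+e^{-4})|I|$. Adding $0.01|I|$ for inaccurate tables gives less than $|I|/16$. ∎

### B.2 Proof of Lemma 6

The case $R(m)=KL$ is immediate. Otherwise the cost is at most $Cn_0(Lm^2/\xi+Km\xi+mL+m^3)\le Cn_0R(m)$, since $m^3<KL$.

Continue the checking rounds through $t=m$. Call a round *bad* if the prediction for $k_t$ has sup-norm error above $\varepsilon$. The quantity in the lemma equals the expected fraction of bad rounds.

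**Step 1: noise.** In a given round, write $x=x^0+\zeta$, $y_l=y_l^0+\zeta_l'$ and $Z=Z^0+N$ for the means and the noise. With probability at least $0.99$, the following hold in all rounds and for all $l\notin B$.

1. The checking averages and the coordinates of $x$ are $\lambda$-accurate, and $\|\zeta_l'\|\le\lambda\sqrt\xi$.
2. $\|N\|\le\lambda/2$.
3. $|\zeta^\top Wy_l|\le\lambda\|Wy_l\|/\sqrt\xi$.
4. $|x^{0\top}W\zeta_l'|\le\lambda\|W^\top x^0\|$.

The first and third are Gaussian tail bounds, since $\zeta$ is fresh. For the second, take a union bound over at most $(L+1)^m$ lists $B$ and two $1/4$-nets of size at most $9^m$. Each term is at most $2e^{-\lambda^2n_0m/32}$.

The fourth needs care because $B$ depends on $y_l$. Generate all noise in advance, and consider the run in which column $l$ is never eligible for $B$. That run is independent of $\zeta_l'$, so the tail bound applies to it. It agrees with the actual run up to and including the prediction in the round that appends $l$.

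**Step 2: covered rows and columns.** Let $\mu^\circ$ have rank at most $r$ and lie entrywise within $\eta=\lambda/(8m)$ of $\mu$. Choose a maximum-volume basis among its columns. Cramer's rule gives $\mu^\circ_{kl}=\langle u_k,v_l\rangle$ with $u_k\in[-2,2]^r$ and $v_l\in[-1,1]^r$.

Call row $k$ *covered* if $\mu_k^\circ=\sum_a\alpha_a\mu^\circ_{i_a}$ with $\|\alpha\|\le1$. The leverage scores of the $m+1$ exchangeable rows $k_t,i_1,\dots,i_m$ sum to at most $r$. A row of leverage $\ell<1$ is a combination of the others with $\|\alpha\|^2=\ell/(1-\ell)$. So $k_t$ is uncovered with probability at most $2r/(m+1)$.

Put $\omega=\eta/(2\sqrt r)$ and $V=\omega^2I+\sum_{b\in B}v_bv_b^\top$. Call column $l$ *covered* if $v_l^\top V^{-1}v_l\le1$. In that case $v_l=\sum_b\beta_bv_b+\omega v'$ with $\|\beta\|,\|v'\|\le1$. Column $l$ of $\mu^\circ$ is then entrywise within $\eta$ of the same combination of the anchor columns.

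Appending an uncovered column at least doubles $\det V$. The determinant grows by a total factor of at most $(1+m/\omega^2)^r$. Hence at most $r\log_2(1+m/\omega^2)\le17r\Lambda$ uncovered columns are appended.

**Step 3: prediction error.** Suppose $k$ and $l\notin B$ are covered. The matrix $Z$ is within $\lambda/2+m\eta=5\lambda/8$, in operator norm, of the corresponding block of $\mu^\circ$. It follows that
$$x^0=Z^\top\alpha+e,\qquad y_l^0=Z\beta+e',\qquad\|e\|,\ \|e'\|,\ |\mu_{kl}-\alpha^\top Z\beta|\le\lambda .$$
The matrices $ZW$ and $WZ$ are orthogonal projections. Also $\|W\|\le1/\lambda$ and $\|ZWZ-Z\|\le\lambda$. Expanding the product gives $|x^{0\top}Wy^0_l-\mu_{kl}|\le5\lambda$.

Moreover $\|W^\top x^0\|\le2$ and $\|Wy_l\|\le2+\sqrt\xi$. By Step 1, the two noise terms add at most $2\lambda+3\lambda$. The prediction is thus within $11\lambda<\varepsilon/2$ of the checking average, and $l$ is not appended.

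Every bad round appends a column. Either its row or that column must therefore be uncovered. The expected fraction of bad rounds is at most $0.01+2r/(m+1)+17r\Lambda/m<1/16$. ∎

### B.3 Proof of Lemma 7

The statement about slack follows from the definitions of the margins. Below, each expectation includes the indicator that all measurements so far are accurate.

Say that an update *serves* $k$ if afterwards $b_k\le\psi(\mu_k)+3\varepsilon$ and, when $k$ is deep, $a_k<-4\varepsilon$. Zoom serves every row of $I$ that it does not miss. A row predicted within $\varepsilon$ has $a_k\le\sigma(\mu_k)+3\varepsilon$ and $b_k\le\psi(\mu_k)+3\varepsilon$, so it is also served. For uniform $p$, either predictor leaves an expected fraction of at most $1/16$ of the support unserved.

**Selection.** Suppose $n$ rows are live and $f$ of them are not deep. Served deep rows cease to be live. If the fully measured row $i$ is not deep, then afterwards $z\ge\psi(\mu_i)-\varepsilon$. Every served row with $\psi(\mu_k)\le\psi(\mu_i)$ then also ceases to be live. The expected number of survivors is at most
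$$\frac n{16}+f-\frac{f^2}{2n}\le\frac{9n}{16}.$$
Rows never become live again. After $T$ rounds none remains, except with probability $0.01$.

Any incumbent has $\sigma(\mu_{\hat k})\ge-\theta-\varepsilon>-\Delta(\mu)$. So there is no incumbent if $k^*=0$. Otherwise $a_{k^*}>0$, so $k^*$ ceased to be live because $b_{k^*}\le z+4\varepsilon$. This gives $\psi(\mu_{\hat k})\ge\psi(\mu_{k^*})-6\varepsilon$. Since $\varepsilon\le\Delta(\mu)/16$, the definition of the gaps forces $\hat k=k^*$.

**Refinement.** Each $k\ne k^*$ is deep or has mean gap at least $16\varepsilon$. Serving it therefore makes $g_k\ge\varepsilon$, and margins never decrease. After $T$ rounds all $g_k\ge\varepsilon$, except with probability $0.01$. The incumbent's margins are at least $\mu_{k^*l}/2\ge\varepsilon$. This proves the first weight bound.

For Complete, put $\Phi=\sum_{k\ne k^*}g_k^{-2}\le K/\varepsilon^2$. A row predicted within $\varepsilon$ gets $g_k\ge\Delta_k-7\varepsilon\ge\Delta_k/2$. Since $p_k\propto g_k^{-2}$, one round takes $\Phi$ to at most $\Phi/16+4H$ in expectation. As $H\ge1/4$, after $T$ more rounds $\mathbb E\Phi\le5H$. So $\Phi\le500H$, except with probability $0.01$. The incumbent's claims add at most $4H$. ∎

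## Appendix C. Proof of the Sample Complexity Theorems

### C.1 Proof of Theorem 8

**Correctness.** An observation of a slack is sub-Gaussian with variance proxy at most $4$. A false claim therefore passes with probability at most $\delta_j$. A claim whose slack is at least its margin fails with probability at most $\delta_j$. A wrong certificate contains a false claim that is fixed before the test. The error probability is thus at most $\sum_j\delta_j\le\delta$.

**Cost.** Choose the measurement constant so that a job makes an inaccurate measurement with probability at most $(\varepsilon/(KL))^{10}$. Summed over all jobs, this is below $0.01$.

Suppose some job with cap $Q_0$ satisfies Lemma 7 with weight bound $V_0$. Consider a stage $j$ with
$$2^j\ge8j^3Q_0\qquad\text{and}\qquad2^j\ge64V_0\ln(1/\delta_j)+4(K+L).$$
Outside an event of probability $0.04$, the lightest certificate has valid margins and weight at most $V_0$. It is then tested, and fails with probability at most $0.01$. So the stage stops with probability at least $0.95$.

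Stage $j$ uses at most $2^{j+1}$ samples, and the stages are independent. Summing a geometric series gives
$$\mathbb E\tau\le C\big[V_0\ln(1/\delta)+V_0\ln(KL(1+V_0))+Q_0\ln^3Q_0\big].\tag{5}$$

For (b), we may assume $r\le\min\{K,L\}$. Take $\theta\in(\Delta/4,\Delta/2]$, $\varepsilon=\theta/8$, and Complete with a rank guess in $[r,2r)$. Then $V_0=504H$ and $Q_0\le CR(r)\Lambda^{7/2}/\varepsilon^2$. Combine (5) with (1). Every matrix has rank at most $\min\{K,L\}$, so this also proves termination on all of $\mathcal S$.

For (a), take the same $\theta$ and $\varepsilon\in(\eta/14,\eta/7]$. Then $8\varepsilon\le\theta$, and $\mu$ has no $(h,\theta/2,7\varepsilon)$-needle. Use Zoom with the smallest power of two $Q$ allowed by Lemma 5. Now $V_0=(K+L)/\varepsilon^2$, $Q_0\le C(Q+K+L)\Lambda^2/\varepsilon^2$ and $\chi\le28/\eta$. Substituting in (5) gives the bound. ∎

### C.2 Proof of Corollary 10

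Supergradients of $\sigma$ and $\psi$ have $\ell_1$ norm at most one, so Update is well defined. Use only the jobs with Complete, and change the certificate as follows.

- If $\hat k\ne0$, require $\sigma(\hat s)\ge2\varepsilon$. Make the $2L$ claims $\hat s_l-2\varepsilon<\mu_{\hat kl}<\hat s_l+2\varepsilon$, each with margin $\varepsilon$.
- For $k\ne\hat k$, let $A_k\ge\sigma$ and $A_k'\ge\psi$ be the stored majorants. Claim $A_k(\mu_k)<0$ if $-a_k\ge z-b_k$, and $A_k'(\mu_k)<z-2\varepsilon$ otherwise. The margin is $g_k$.

If the claims are true, the incumbent (when there is one) is feasible and has $\psi(\mu_{\hat k})>z-2\varepsilon$. Every other policy is infeasible or worse. Accurate measurements give each claim slack at least its margin.

The proof of the first weight bound in Lemma 7 uses only the majorant and Lipschitz properties. It gives $\hat k=k^*$ and weight at most $(K+2L)/\varepsilon^2$. When $k^*\ne0$, it also gives $\sigma(\hat s)\ge\Delta-\varepsilon\ge2\varepsilon$. Appendix C.1 now applies with $V_0=(K+2L)/\varepsilon^2$. ∎
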